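# Minimal penalties for large collections of models when the noise distribution is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares model selection with i.i.d. centered noise of finite variance, for an arbitrary collection of linear models sorted into nested levels. The minimal penalty of a level is defined as its largest expected excess empirical risk. For every $K>1$, we prove that $K$ times this penalty satisfies an oracle inequality, with a constant depending only on $K$ and a remainder of order $\mathbb E\max_i\varepsilon_i^2$. If the largest level is not too rich, a residual bootstrap achieves the same for every log-concave noise, without knowing its distribution. A correction of the tails of the residuals extends this to regularly varying tails of exponent larger than two. For symmetric noise, we find the tail condition that is necessary and sufficient for adaptation over a neighbourhood of the noise law. For sparse vectors in unknown unbounded log-concave noise, we approach the exact asymptotic minimax constant when $\log n\ll s\ll n$, where $s$ is the sparsity.

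---

For a large collection of models, even the shape of the minimal penalty depends on the noise distribution. In variable selection, it is of order $D\log(n/D)$ for Gaussian noise and $D\log^2(n/D)$ for Laplace noise. Estimating one constant in front of a given shape, as the slope heuristics does, cannot make up for this. Following comments by Birgé and by Donoho and Gavish, Arlot (2019b) identifies this as a major obstacle. He asks for a relationship between the minimal penalty and a good penalty that is valid for all noise distributions.

Section 1 proves such a relationship, for i.i.d. noise of finite variance and a worst-case definition of the minimal penalty. Section 2 contains the main results: under a condition on the tails and a bound on the richness of the largest level, the minimal penalty can be learned from the residuals, shape included. Section 3 determines, for symmetric noise, which tails allow adaptation. Section 4 obtains exact constants for variable selection with log-concave noise. Earlier work is discussed in Section 5 and limitations in Section 6.

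Bold numbers refer to sections of Arlot (2019b). The letter $C$ denotes an absolute constant, and $C_K$, $C_\beta$, etc. denote constants depending only on their subscripts. Their values may change between lines.

## 1. A universal relationship between minimal and good penalties (Section **R.4.5**)

### 1.1. Framework

We observe $Y=F+\varepsilon\in\mathbb R^n$, where $F$ is arbitrary and the $\varepsilon_i$ are i.i.d. with law $P$. A *noise law* is always centered, with variance $\sigma^2\in(0,\infty)$.

Consider a collection of linear subspaces of $\mathbb R^n$, of any cardinality. Give each one a level in $\{1,\dots,D_{\max}\}$, for instance its dimension. Let $T_D$ be the closure of the union of $\{0\}$ and the models of level at most $D$. Thus $\{0\}=T_0\subset T_1\subset\dots\subset T_{D_{\max}}$ are closed cones. Variable selection with any design, change-point detection and rank selection are examples.

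Let $\widehat F_D$ be a measurably chosen point of $T_D$ nearest to $Y$, and $\ell_D:=\|\widehat F_D-F\|^2$ its loss. A penalty selects
$$\widehat D\in\operatorname*{argmin}_{0\le D\le D_{\max}}\big\{\|Y-\widehat F_D\|^2+\operatorname{pen}(D)\big\}.$$

For a signal $f\in T_D$ and a noise vector $y$, the excess empirical risk is
$$p_D(f,y):=\|y\|^2-d(f+y,T_D)^2=\sup_{t\in T_D}\big\{2\langle y,t-f\rangle-\|t-f\|^2\big\}.$$
It is convex in $y$ and lies in $[0,\|y\|^2]$. Its expectation is the usual candidate for the minimal penalty (Arlot, 2019a). Since $T_D$ need not be linear, this expectation depends on $f$. We define the *minimal penalty* as
$$W_D=W_D(P):=\sup_{f\in T_D}\mathbb E\,p_D(f,\varepsilon),$$
which is nondecreasing in $D$.

Set $M_n:=\mathbb E\max_{i\le n}\varepsilon_i^2$. An estimator $\widehat F$ *satisfies* (OI) *with constant* $C_0$ if
$$\forall F\in\mathbb R^n,\qquad \mathbb E\|\widehat F-F\|^2\le C_0\,\mathcal R,\qquad \mathcal R:=\min_D\big\{d(F,T_D)^2+W_D\big\}+M_n. \tag{OI}$$

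### 1.2. Any multiple larger than one is a good penalty

**Theorem 1.** *The following hold for every $n$, every collection and every noise law.*

*(a) We have $W_D\le\sup_{F\in T_D}\mathbb E\,\ell_D\le4W_D$. Along any sequence of signals $F\in T_D$ such that $\mathbb E\,p_D(F,\varepsilon)\to W_D$, the expected ideal penalty $2\,\mathbb E\langle\varepsilon,\widehat F_D-F\rangle$ tends to $2W_D$.*

*(b) For every $K>1$, the estimator selected by $\operatorname{pen}(D)=KW_D$ satisfies* (OI) *with a constant $C_K$.*

*(c) For every $\beta\in(0,1]$, some $\zeta_\beta>0$ has the following property. If a random penalty, a constant $K'$ and a random variable $Z\ge0$ satisfy*
$$\forall D,\qquad(1+\beta)W_D-\zeta_\beta\,\ell_D-Z\le\operatorname{pen}(D)\le K'(W_D+\ell_D)+Z, \tag{1}$$
*then $\mathbb E[\ell_{\widehat D}+W_{\widehat D}]\le C_{\beta,K'}(\mathcal R+\mathbb EZ)$.*

*Proof.* Part (b) is a special case of (c).

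**Step 1: scaling (proof of (a)).** Since $T_D$ is a cone, for every $a>0$,
$$\sup_{t\in T_D}\big\{2\langle y,t-f\rangle-a\|t-f\|^2\big\}=\frac{p_D(af,y)}a. \tag{2}$$
Taking $f=F\in T_D$ and $t=\widehat F_D$ gives
$$\mathbb E\,p_D(F,\varepsilon)+(1-a)\,\mathbb E\,\ell_D\le W_D/a.$$
With $a=1/2$, we get $\mathbb E\,\ell_D\le4W_D$. Along a maximizing sequence, we get $\limsup\mathbb E\,\ell_D\le W_D/a$ for $a<1$, and $\liminf\mathbb E\,\ell_D\ge W_D/a$ for $a>1$. Hence $\mathbb E\,\ell_D\to W_D$. The identity $2\langle\varepsilon,\widehat F_D-F\rangle=p_D(F,\varepsilon)+\ell_D$ finishes the proof of (a).

**Step 2: truncation.** If $\mathbb P(\max_i|\varepsilon_i|>b)\le1/2$, then
$$n\,\mathbb E\big[\varepsilon_1^2\mathbf 1_{|\varepsilon_1|>b}\big]\le2M_n. \tag{3}$$
Indeed, $M_n\ge\sum_i\mathbb E[\varepsilon_i^2\mathbf 1_{|\varepsilon_i|>b}]\,\mathbb P(\max_{j\ne i}|\varepsilon_j|\le b)$.

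**Step 3: a bound that is uniform over the levels.** Let $a>0$, $\lambda>1/a$ and $f\in T_{D_0}$. We construct $\Xi\ge0$ with $\mathbb E\,\Xi\le C_{a,\lambda}M_n$ such that
$$\forall D\ge D_0,\ \forall t\in T_D,\qquad2\langle\varepsilon,t-f\rangle\le a\|t-f\|^2+\lambda W_D+\Xi. \tag{4}$$

Choose $\gamma\in(0,1]$ with $(1+\gamma)^2(1+2\gamma)\le a\lambda$. Set $a_0=a/(1+\gamma)$ and $w_j=(1+\gamma)^jM_n$ for $j\ge0$, keeping only the indices such that $w_j\ge W_{D_0}$. Let $D(j)$ be the largest level with $W_{D(j)}\le w_j$, and
$$A_j:=\{y:\ p_{D(j)}(a_0f,y)\le(1+\gamma)w_j\}.$$
This set is closed and convex. By Markov's inequality, $\mathbb P(\varepsilon\in A_j)\ge\gamma/2$.

Let $b^2=4M_n/\gamma$ and $\varepsilon_i'=\varepsilon_i\mathbf 1_{|\varepsilon_i|\le b}$. Then $\mathbb P(\varepsilon'\ne\varepsilon)\le\gamma/4$, so $\mathbb P(\varepsilon'\in A_j)\ge\gamma/4$. For independent coordinates in $[-b,b]$ and a closed convex set $A$, the convex distance inequality of Talagrand (1995) states that
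$$\mathbb P(\varepsilon'\in A)\;\mathbb P\big(d(\varepsilon',A)^2>x\big)\le e^{-x/(16b^2)}.$$
We integrate this bound and use Eq. (3). Since $\sum_j\exp(-\gamma^3(1+\gamma)^j/128)<\infty$, the variable
$$\Xi_0:=\frac2\gamma\|\varepsilon-\varepsilon'\|^2+\sum_j\Big(\frac2\gamma d(\varepsilon',A_j)^2-\gamma w_j\Big)_+$$
satisfies $\mathbb E\,\Xi_0\le C_\gamma M_n$.

Given $D\ge D_0$, take the smallest $j$ with $W_D\le w_j$. Then $D\le D(j)$ and $w_j\le(1+\gamma)W_D+M_n$. Let $y$ be the point of $A_j$ nearest to $\varepsilon$. We have
$$2\langle\varepsilon-y,t-f\rangle\le\gamma a_0\|t-f\|^2+\frac{\|\varepsilon-y\|^2}{\gamma a_0}.$$
Together with Eq. (2), this gives, for $t\in T_D$,
$$a_0\big(2\langle\varepsilon,t-f\rangle-a\|t-f\|^2\big)\le(1+\gamma)w_j+\frac{d(\varepsilon,A_j)^2}\gamma\le(1+2\gamma)w_j+\Xi_0.$$
Eq. (4) follows with $\Xi=(3M_n+\Xi_0)/a_0$.

**Step 4: proof of (c).** Let $D_0$ attain the minimum in $\mathcal R$, and let $f\in T_{D_0}$ be nearest to $F$. Take $\lambda=1+\beta/2$ and fix $1/\lambda<a<a'<1$. For every $t$,
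$$\|Y-t\|^2-\|Y-f\|^2=\|t-F\|^2-\|f-F\|^2-2\langle\varepsilon,t-f\rangle,$$
and $a\|t-f\|^2\le a'\|t-F\|^2+C_\beta\|f-F\|^2$. Applying Eq. (4) at level $\max(D,D_0)$ yields
$$\forall D,\qquad(1-a')\ell_D\le\|Y-\widehat F_D\|^2-\|Y-f\|^2+\lambda W_D+C_\beta\mathcal R+\Xi.$$

For $D=D_0$, the difference of squared norms is nonpositive, so $\ell_{D_0}\le C_\beta(\mathcal R+\Xi)$. For $D=\widehat D$, it is at most $\operatorname{pen}(D_0)-\operatorname{pen}(\widehat D)$. With $\zeta_\beta=(1-a')/2$, Eq. (1) then gives
$$\zeta_\beta\,\ell_{\widehat D}+\frac\beta2W_{\widehat D}\le K'(W_{D_0}+\ell_{D_0})+2Z+C_\beta\mathcal R+\Xi.$$
It remains to take expectations. ∎

By (a), the benchmark $W_D$ is within a factor 4 of the worst-case risk of the least-squares estimator that is told the right level. Part (a) also shows that the factor 2 of the slope heuristics holds in expectation at the least favourable signals, for every noise law.

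The condition $K>1$ is sharp when $F=0$ is least favourable to first order. Indeed, if $F=0$ then $\ell_D=p_D(0,\varepsilon)$, so any nonnegative penalty satisfies
$$\mathbb E\,\ell_{\widehat D}\ge\mathbb E\,p_{D_{\max}}(0,\varepsilon)-\mathbb E\operatorname{pen}(D_{\max}).$$

Our running example is *orthonormal variable selection*, where $T_D$ consists of the vectors with at most $D$ nonzero coordinates. Let $E_D$ be the sum of the $D$ largest $\varepsilon_i^2$, and $e_D:=\mathbb EE_D$. The quantity $2\langle\varepsilon,t-f\rangle-\|t-f\|^2$ is at most the sum of the $\varepsilon_i^2$ over the supports of $t$ and $f$. Also, $p_D(0,\varepsilon)=E_D$. Therefore
$$e_D\le W_D\le e_D+D\sigma^2. \tag{5}$$
This gives the two shapes quoted in the opening. For Student noise with $a>2$ degrees of freedom, it gives $D(n/D)^{2/a}$.

## 2. Calibration when the noise distribution is unknown (Sections **R.4.5** and **R.4.7**)

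Some restriction on the largest level is now needed. If $T_{D_{\max}}=\mathbb R^n$, a Gaussian signal cannot be distinguished from Gaussian noise. We assume that a number $\kappa\in(0,1]$ is given such that
$$W_{D_{\max}}(\mathrm{Rad})\le\kappa n,$$
where $\mathrm{Rad}$ is the uniform law on $\{-1,1\}$. This condition involves neither $F$ nor $P$.

For orthonormal variable selection, $W_{D_{\max}}(\mathrm{Rad})\le 2D_{\max}$. For $J$ models of dimension at most $d\ge1$, a union bound gives $W_{D_{\max}}(\mathrm{Rad})\le C(d+\log J)$. So exponentially many models, of dimension proportional to $n$, are allowed.

### 2.1. Two algorithms

Let $R_D$ be the empirical law of the coordinates of $Y-\widehat F_D$, after centering.

**Algorithm 1 (residual bootstrap).** Select $\widehat D$ with $\operatorname{pen}(D)=K\,W_D(R_D)$.

Each level is penalized using its own residuals, and $K$ is the only parameter. The second algorithm first corrects the tails of $R_D$. To describe it, we represent laws by concave functions.

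Let $X$ be square integrable, with quantile function $Q$. Its centered Lorenz curve is
$$\mathcal L_X(u):=\int_u^1\big(Q(v)-\mathbb EX\big)\,dv,\qquad u\in[0,1].$$
Call *curve* any continuous concave function $g$ on $[0,1]$ with $g(0)=g(1)=0$ and $\|g\|_*:=\|g'\|_{L^2}<\infty$. A curve $g$ is the Lorenz curve of exactly one centered law, that of $-g'(U)$ with $U$ uniform. The standard deviation of this law is $\|g\|_*$.

The *tail means* of $g$ are $t_-(u)=g(u)/u$ and $t_+(u)=g(1-u)/u$. Up to sign, they are the averages of the lowest and highest fractions $u$ of the law.

Fix $\theta\in(0,1)$, $\delta\in(0,1/2]$ and $\bar\rho\ge1$. Define
$$r_\pm^g(u):=\frac{t_\pm(\theta u)}{t_\pm(u)}\ge1,\qquad\rho_\pm(g):=\min\{\bar\rho,\,r^g_\pm(\delta)\},$$
with $\rho_\pm(0)=1$. For $\rho=(\rho_-,\rho_+)\in[1,\bar\rho]^2$, let $S_\rho g$ be the least concave majorant of
$$u\longmapsto\begin{cases}\rho_-\,\theta\,g(u/\theta)&\text{if }u<\theta\delta,\\ g(u)&\text{if }\theta\delta\le u\le1-\theta\delta,\\ \rho_+\,\theta\,g\big(1-(1-u)/\theta\big)&\text{if }u>1-\theta\delta.\end{cases} \tag{6}$$
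By concavity, $0\le S_\rho g\le\bar\rho g$, so $S_\rho g$ is a curve.

**Algorithm 2 (bootstrap with corrected tails).** Let $\widehat g_D$ be the curve of $R_D$. Let $\widehat W_D$ be the value of $W_D$ at the law whose curve is $S_{\rho(\widehat g_D)}\widehat g_D$. Select $\widehat D$ with $\operatorname{pen}(D)=K\widehat W_D$.

In words, on each side we remove the $\theta\delta n$ most extreme residuals. We replace them by a thinned copy of the $\delta n$ most extreme ones. The copy is rescaled to have the mean of the removed residuals, with a factor capped at $\bar\rho$.

### 2.2. Main results

For $\xi\in[0,1/2)$, let $\mathcal V(\xi)$ be the set of noise laws whose tail means are regularly varying with indices at most $\xi$. This means that, for some $\xi_-,\xi_+\in[0,\xi]$,
$$\forall\theta\in(0,1),\qquad\lim_{u\to0}\frac{t_\pm(\theta u)}{t_\pm(u)}=\theta^{-\xi_\pm}.$$
By Karamata's theorem, it suffices that the quantile function be regularly varying at both ends with these indices. After centering, $\mathcal V(0)$ contains all bounded laws, all laws with a log-concave density, and the Poisson, Weibull and log-normal laws. Student and Pareto laws of exponent $a>2$ belong to $\mathcal V(1/a)$. Symmetry is not required.

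**Theorem 2.** *Let $K>1$ and $P\in\mathcal V(0)$. Some $\kappa_0=\kappa_0(K,P)>0$ exists such that, for every $n$ and every collection with $\kappa\le\kappa_0$, Algorithm 1 satisfies* (OI) *with a constant $C_K$ that does not depend on $P$. The same $\kappa_0$ can be used for all log-concave noise laws.*

**Theorem 3.** *Let $\xi\in[0,1/2)$ and $\alpha\in(0,1)$. Run Algorithm 2 with*
$$\theta^{1/2-\xi}=\frac\alpha8,\qquad\bar\rho=\theta^{-\xi},\qquad\delta=\frac1{2+\log(1/\kappa)}.$$
*For every $P\in\mathcal V(\xi)$, some $\kappa_0=\kappa_0(\alpha,\xi,P)>0$ exists such that the following holds for every $n$ and every collection with $\kappa\le\kappa_0$. There is a random variable $V\ge0$ with $\mathbb EV^2\le CM_n$ such that, for all $F$ and $D$,*
$$\Big|\sqrt{\widehat W_D}-\sqrt{W_D}\Big|\le\alpha\big(\sqrt{W_D}+\sqrt{\ell_D}\big)+V. \tag{7}$$
*Moreover, for every $K>1$ there is $\alpha_K>0$ such that, if $\alpha\le\alpha_K$, then $\mathbb E[\ell_{\widehat D}+W_{\widehat D}]\le C_K\mathcal R$. The same $\kappa_0$ can be used for all log-concave noise laws.*

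The difficulty lies in the coefficient of $\sqrt{\ell_D}$. The residuals are at distance $\sqrt{\ell_D}$ from the noise, so a plain continuity argument loses a term of this order on $\sqrt{W_D}$. At a level that overfits, $\ell_D$ can be as large as $W_D$, and the resulting lower bound is empty. Thinning the tails makes the coefficient small. Regularity of the tails ensures that the thinning can be compensated.

Both theorems follow from a bound that holds for every noise law. Let $g$ be the curve of $P$, and set
$$\mu_P:=2g(1/2),\qquad\kappa_P:=\frac{W_{D_{\max}}(P)}{n\mu_P^2},\qquad\eta:=2\bar\rho\Big(\sqrt\theta+6\sqrt{\frac{\kappa_P}{\theta\delta}}\Big),$$
$$\Omega:=\max_\pm\ \sup_{0<u\le\delta}\ \max\Big\{\frac{\rho_\pm(g)}{r_\pm^g(u)},\frac{r^g_\pm(u)}{\rho_\pm(g)}\Big\}.$$

**Proposition 4.** *If $\eta\le1$, there is $V\ge0$ with $\mathbb EV^2\le CM_n$ such that, for all $F$ and $D$,*
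$$\frac{1-\eta}\Omega\sqrt{W_D}-\eta\sqrt{\ell_D}-V\le\sqrt{\widehat W_D}\le(1+\eta)\Omega\sqrt{W_D}+\eta\sqrt{\ell_D}+V. \tag{8}$$
*For every $\beta\in(0,1]$, some $c_\beta\in(0,1]$ has the following property. If $K\ge(1+\beta)\Omega^2$ and $\Omega\eta\le c_\beta$, then Algorithm 2 satisfies $\mathbb E[\ell_{\widehat D}+W_{\widehat D}]\le C_{\beta,K}\mathcal R$. If these conditions hold with $\bar\rho=1$, Algorithm 1 satisfies the same bound.*

*Proof.* For a curve $h$, let $N_D(h)$ be the square root of $W_D$ at the corresponding law. Let $\Lambda(u)=\min(u,1-u)$, which is the curve of $\mathrm{Rad}$. By concavity and the Cauchy–Schwarz inequality,
$$2h(1/2)\Lambda\le h\le\|h\|_*\sqrt\Lambda. \tag{9}$$

**Step 1: $N_D$ is monotone and sublinear, and $N_D(h)\le\sqrt n\,\|h\|_*$.** The last bound follows from $p_D(f,y)\le\|y\|^2$.

For centered variables, $\mathcal L_X\le\mathcal L_{X'}$ holds if and only if $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for every convex $\phi$ (Shaked and Shanthikumar, 2007, Section 3.A). Since $p_D(f,\cdot)$ is convex, replacing the coordinates one at a time proves monotonicity.

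Positive homogeneity follows from $p_D(af,ay)=a^2p_D(f,y)$. Finally, the variable attached to $h_1+h_2$ is $-h_1'(U)-h_2'(U)$. Convexity and homogeneity give
$$N_D(h_1+h_2)^2\le\frac{N_D(h_1)^2}a+\frac{N_D(h_2)^2}{1-a},\qquad0<a<1.$$
Optimizing over $a$ proves subadditivity.

**Step 2: the correction makes every curve small.** The map $S_\rho$ is monotone and sublinear, hence so is $N_D\circ S_\rho$. We claim that
$$N_D(S_\rho h)\le\Big(\bar\rho\sqrt\theta+\sqrt{\frac{\kappa_P}{\theta\delta}}\Big)\sqrt n\,\|h\|_*. \tag{10}$$
We use the formula
$$\mathcal L_X(u)=\sup\big\{-\mathbb E[(X-\mathbb EX)H]:\ 0\le H\le1,\ \mathbb EH=u\big\}, \tag{11}$$
where $H$ ranges over random variables.

Let $X$ be centered with curve $h$. Let $B$ be an independent Bernoulli variable with parameter $\theta$, and $h_\theta:=\mathcal L_{BX}$. Then $\|h_\theta\|_*=\sqrt\theta\|h\|_*$. Replacing $H$ by $BH$ in Eq. (11) gives $\theta h(u/\theta)\le h_\theta(u)$ for $u\le\theta$. The same argument for $-X$ handles the other end.

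On $[\theta\delta,1-\theta\delta]$, Eq. (9) gives $h\le\|h\|_*\Lambda/\sqrt{\theta\delta}$. Therefore
$$S_\rho h\le\bar\rho\,h_\theta+\frac{\|h\|_*}{\sqrt{\theta\delta}}\,\Lambda.$$
Since $\mu_P\Lambda\le g$, we have $N_D(\Lambda)\le\sqrt{n\kappa_P}$. Step 1 now yields Eq. (10).

**Step 3: the curve of the residuals.** Let $\gamma\in(0,1]$. We show that there are $V_\gamma\ge0$, depending only on $\varepsilon$, and random curves $h_D$, such that
$$|\widehat g_D-g|\le\gamma g+h_D,\qquad\sqrt n\,\|h_D\|_*\le2\big(\sqrt{\ell_D}+V_\gamma\big),\qquad\mathbb EV_\gamma^2\le\frac{CM_n}\gamma. \tag{12}$$

By Eq. (11), $|\mathcal L_X-\mathcal L_{X'}|\le\mathcal L_{X-X'}+\mathcal L_{X'-X}$. The right-hand side is a curve of norm at most $2\|X-X'\|_{L^2}$.

Let $b^2=2M_n$ and $\varepsilon_i'=\varepsilon_i\mathbf 1_{|\varepsilon_i|\le b}$. Let $k$ be the curve of $\varepsilon_1'$, and $k_n$ the curve of the empirical law of $\varepsilon'$. The preceding remark and Eq. (3) give two bounds:

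- $|g-k|$ is at most a curve of norm $\le\sqrt{8M_n/n}$;
- $|\widehat g_D-k_n|$ is at most a curve of norm $\le2(\sqrt{\ell_D}+\|\varepsilon-\varepsilon'\|)/\sqrt n$, and $\mathbb E\|\varepsilon-\varepsilon'\|^2\le2M_n$.

It remains to compare $k_n$ with $k$. Let $G_n$ and $G$ be the empirical and true distribution functions of the $\varepsilon_i'$. Hoeffding's covariance formula gives
$$k(u)=\int_{-b}^b\min\big\{(1-u)G(x),\,u(1-G(x))\big\}\,dx,$$
and likewise for $k_n$. Let $\Gamma:=n\sup_x\big(|G_n(x)-G(x)|-\gamma\Lambda(G(x))\big)_+$. When $G$ is replaced by $G_n$, each term of the minimum changes by at most $\gamma$ times itself plus $\Gamma/n$. Moreover, $k$ and $k_n$ are both at most $2b\Lambda$. Hence
$$|k_n-k|\le\gamma k+2b\min(\Lambda,\Gamma/n).$$
The last term is a curve of squared norm at most $8b^2\Gamma/n$. So Eq. (12) follows once $\mathbb E\Gamma\le C/\gamma$.

For this, it suffices to consider the uniform empirical distribution function $\mathbb U_n$ on $[0,1/2]$. Let $x_j=2^j/(n\gamma^2)$ and $Z_j=\sup_{x\le\min(x_j,1/2)}|\mathbb U_n(x)-x|$. Doob's inequality for the martingale $(\mathbb U_n(x)-x)/(1-x)$ gives $\mathbb EZ_j^4\le C(x_j/n)^2$, since $nx_j\ge1$. Thus
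$$\mathbb E\sup_{x\le1/2}\big(|\mathbb U_n(x)-x|-\gamma x\big)_+\le\mathbb EZ_0+\sum_{j\ge1}\frac{\mathbb EZ_j^4}{(\gamma x_{j-1})^3}\le\frac C{n\gamma}.$$

**Step 4: the estimated rescaling factors (proof of Eq. (8)).** Apply Step 3 with $\gamma=\eta/6\le1/4$. Write $\widehat\rho=\rho(\widehat g_D)$ and $\nu=\|h_D\|_*/(\mu_P\sqrt{\theta\delta})$. We claim that
$$\Big(\frac{1-4\gamma}\Omega-4\nu\Big)g\le S_{\widehat\rho}\,g\le\big((1+4\gamma)\Omega+4\bar\rho\nu\big)g. \tag{13}$$

If $\nu>1/4$, this follows from $0\le S_{\widehat\rho}\,g\le\bar\rho g$. Suppose that $\nu\le1/4$. By Eq. (9), $|\widehat g_D-g|\le(\gamma+\nu)g$ on $[\theta\delta,1-\theta\delta]$. Since $\gamma+\nu\le1/2$, we get
$$\big|\widehat\rho_\pm/\rho_\pm(g)-1\big|\le4(\gamma+\nu).$$
With $\rho=\widehat\rho$, the function in Eq. (6) equals $g$ times a factor. This factor is $1$ in the middle, and $\widehat\rho_\pm/r^g_\pm(u)$ for some $u\le\delta$ in the tails. Since $1/\Omega\le\rho_\pm(g)/r^g_\pm(u)\le\min(\Omega,\bar\rho)$, Eq. (13) follows.

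Now apply the monotone sublinear functional $N_D\circ S_{\widehat\rho}$ to the inequalities $\widehat g_D\le(1+\gamma)g+h_D$ and $(1-\gamma)g\le\widehat g_D+h_D$. We use Eq. (10), Eq. (13) and
$$\nu N_D(g)\le\sqrt{\frac{\kappa_P}{\theta\delta}}\,\sqrt n\,\|h_D\|_*.$$
This yields
$$\frac{1-5\gamma}\Omega\sqrt{W_D}-\frac\eta2\sqrt n\|h_D\|_*\le\sqrt{\widehat W_D}\le(1+6\gamma)\Omega\sqrt{W_D}+\frac\eta2\sqrt n\|h_D\|_*.$$
By Eq. (12), this proves Eq. (8) with $V=\eta V_\gamma$.

**Step 5: oracle inequalities.** The lower bound in Eq. (8) implies
$$(1-\eta)^2W_D\le(1+\beta/4)\Omega^2\widehat W_D+C_\beta\Omega^2(\eta^2\ell_D+V^2).$$
Note that $(1+\beta)/(1+\beta/4)\ge1+3\beta/5$. So, if $K\ge(1+\beta)\Omega^2$ and $\Omega\eta\le c_\beta$ with $c_\beta$ small enough,
$$K\widehat W_D\ge(1+\beta/2)W_D-\zeta_{\beta/2}\,\ell_D-C_{\beta,K}V^2.$$
The upper bound in Eq. (8) gives $K\widehat W_D\le C_K(W_D+\ell_D+V^2)$. Theorem 1(c) therefore applies to Algorithm 2.

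If $\bar\rho=1$, then $S_\rho\widehat g_D\le\widehat g_D$. Hence $W_D(R_D)\ge\widehat W_D$, and the same lower bound holds for the penalty of Algorithm 1. Step 1 and Eq. (12) with $\gamma=1$ give
$$\sqrt{W_D(R_D)}\le2\big(\sqrt{W_D}+\sqrt{\ell_D}+V_1\big).$$
Theorem 1(c) applies again. ∎

*Proof of Theorems 2 and 3.*

**Step 1: control of $\kappa_P$.** For every $b>0$, the curve of $\varepsilon_1\mathbf 1_{|\varepsilon_1|\le b}$ is at most $2b\Lambda$. Step 1 of the previous proof and Eq. (11) give
$$\mu_P\sqrt{\kappa_P}\le2b\sqrt\kappa+\mathbb E\big[\varepsilon_1^2\mathbf 1_{|\varepsilon_1|>b}\big]^{1/2}. \tag{14}$$
If $P\in\mathcal V(\xi)$, then $t_\pm(u)=O(u^{-\xi'})$ for every $\xi'>\xi$, so $P$ has a finite moment of some order larger than 2. Taking $b=\mu_P\kappa^{-1/4}$ shows that $\kappa_P\le C_P\kappa^{c_P}$ for some $c_P>0$.

For log-concave laws, these two constants can be taken absolute. Indeed, $\mu_P$ is the mean absolute deviation from the median, so $\mu_P\ge\mathbb E|\varepsilon_1|/2$, and $(\mathbb E\varepsilon_1^4)^{1/4}\le C\,\mathbb E|\varepsilon_1|$.

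**Step 2: control of $\Omega$.** If $P\in\mathcal V(\xi)$, $\theta$ is fixed and $\bar\rho=\theta^{-\xi}$, then $\Omega\to1$ as $\delta\to0$, by definition of $\mathcal V(\xi)$.

This convergence is uniform over log-concave laws. Their survival functions are log-concave, so $v\mapsto Q(1-e^{-v})$ is concave. Hence
$$v\longmapsto t_+(e^{-v})=\int_0^\infty Q(1-e^{-v-w})e^{-w}\,dw$$
is concave on $[0,\infty)$ and vanishes at $0$. It follows that $t_+(e^{-v})/v$ is nonincreasing, and the same holds for $t_-$. Therefore
$$\Omega\le\max_\pm\sup_{u\le\delta}r^g_\pm(u)\le1+\frac{\log(1/\theta)}{\log(1/\delta)}.$$

**Step 3: conclusion.** Given $K>1$, fix $\beta\in(0,1]$ with $(1+\beta)^3\le K$.

For Theorem 2, take $\bar\rho=1$ and $\sqrt\theta=c_\beta/8$. Choose $\delta$ so that $\Omega\le1+\beta$, and then $\kappa_0$ so that $\eta\le c_\beta/2$. Proposition 4 applies.

For Theorem 3, we have $2\bar\rho\sqrt\theta=\alpha/4$. As $\kappa\to0$, both $\delta$ and $\kappa_P/\delta$ tend to $0$. So, for small $\kappa$, we have $\eta\le\alpha/2$ and $\Omega\le1+\alpha/4$, and Eq. (8) implies Eq. (7). The oracle inequality follows from Proposition 4 with $\alpha_K=\min(\beta,c_\beta)$. ∎

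## 3. Which noise distributions allow calibration? (Section **R.4.5**)

A gap in the tail of the noise can be mistaken for a sparse signal. We now show that, in the symmetric case, the absence of large gaps is exactly what adaptation requires.

Let $P$ be symmetric. A symmetric law is a *neighbour* of $P$ if it is the law of some $X$ with $|X_0|\le|X|\le3|X_0|$. Here $X_0$ has law $P$ conditioned on $[-b,b]$, for some $b\in(0,\infty]$ with $\mathbb P(|\varepsilon_1|>b)\le1/2$. Adapting to all neighbours means coping with a noise whose quantiles are known up to a factor 3, and whose tail may stop at an unknown point.

**Theorem 5.** *Let $P$ be a symmetric noise law with no atom at $0$. The following are equivalent.*

*(i) Either $P$ has bounded support, or*
$$\limsup_{x\to\infty}\ x^{-2}\,\mathbb E\big[\varepsilon_1^2\,\big|\,|\varepsilon_1|>x\big]<\infty.$$

*(ii) For some $K,\kappa_0,C_0>0$, Algorithm 1 satisfies* (OI) *with constant $C_0$ for every $n$, every collection with $\kappa\le\kappa_0$, and every neighbour of $P$.*

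*(iii) For some $c\in(0,1)$, $C_0>0$ and every $n$, some estimator satisfies* (OI) *with constant $C_0$ for orthonormal variable selection with $D_{\max}=\lfloor cn\rfloor$, simultaneously for all neighbours of $P$.*

*In (ii) and (iii), $W_D$ and $M_n$ are those of the actual noise law.*

*Proof.* By Eq. (5), (ii) implies (iii).

**Step 1: (i) implies (ii).** Let $q(u)=\inf\{x\ge0:\mathbb P(|\varepsilon_1|>x)\le u\}$, so that $q(3/4)>0$. The conditional moment in (i) is nondecreasing in $x$. Hence some $L\ge1$ satisfies
$$\mathbb E\big[\varepsilon_1^2\mathbf 1_{|\varepsilon_1|>x}\big]\le Lx^2\,\mathbb P(|\varepsilon_1|>x)\qquad\text{for all }x\ge q(3/4).$$
Taking $x=q(u)$ gives $\int_0^uq^2\le Lu\,q(u)^2$ for $u\le3/4$.

Conditioning on $[-b,b]$ replaces $q(u)$ by $q(\pi+(1-\pi)u)$, where $\pi=\mathbb P(|\varepsilon_1|>b)\le1/2$. Since $q$ is nonincreasing, the corresponding function $\tilde q$ of any neighbour satisfies
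$$A(u):=\int_0^u\tilde q^{\,2}\le L'u\,\tilde q(u)^2\qquad\text{for }u\le1/2,\qquad L':=9L.$$
Thus $(\log A)'(u)\ge1/(L'u)$ almost everywhere, and $A(\theta u)\le\theta^{1/L'}A(u)$.

By symmetry, $t_\pm(u)$ is the average of $\tilde q$ over $[0,2u]$. For $u\le1/4$, we deduce
$$t_\pm(\theta u)^2\le\frac{A(2\theta u)}{2\theta u}\le L'\theta^{1/L'-1}\tilde q(2u)^2\le L'\theta^{1/L'-1}t_\pm(u)^2.$$
With $\bar\rho=1$ and $\delta=1/4$, every neighbour therefore has $\Omega^2\le L'\theta^{1/L'-1}$. Choose $\theta$ with $9L'\theta^{1/L'}\le c_1^2$, and set $K=2L'\theta^{1/L'-1}$.

The neighbours are uniformly square integrable, and their mean absolute values are at least $q(3/4)/2$. By Eq. (14), one $\kappa_0$ ensures $\eta\le3\sqrt\theta$ for all of them. Then $\Omega\eta\le c_1$, and Proposition 4 applies with $\beta=1$.

**Step 2: (iii) implies (i).** Suppose that $P$ is unbounded. Take any $b$ with $\pi:=\mathbb P(|\varepsilon_1|>b)<c/2$. Draw independent variables $X_i$ with law $P$, and $X_i'$ with law $P$ conditioned on $[-b,b]$. Set
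$$F_i=2X_i\mathbf 1_{|X_i|>b},\qquad Y_i=F_i+X_i'.$$
The variable equal to $X_i$ if $|X_i|>b$, and to $X_i'$ otherwise, has law $P$. Moreover, $|Y_i|$ lies between one and three times its absolute value. So the law of $Y_i$ is a neighbour of $P$, and so is the law of $X_i'$.

The same data can now be read in two ways. First, $Y$ is pure noise. Applying (OI) at level $0$ gives
$$\mathbb E\|\widehat F\|^2\le C_0\,\mathbb E\max_iY_i^2=o(n),$$
because $Y_1$ has finite variance.

Second, conditionally on $F$, the vector $Y$ is the signal $F$ plus the noise $X'$. Let $s$ be the number of nonzero $F_i$. On the event $\mathcal E=\{s\le D_{\max}\}$, (OI) and Eq. (5) give
$$\mathbb E\big[\|\widehat F-F\|^2\,\big|\,F\big]\le C_0(2s+1)b^2.$$

By Minkowski's inequality, $\mathbb E[\|F\|^2\mathbf 1_{\mathcal E}]\le2C_0n\pi b^2+o(n)$. On the other hand, $\mathbb P(\mathcal E)\to1$. The law of large numbers shows that the left-hand side is equivalent to $4n\pi\,\mathbb E[\varepsilon_1^2\mid|\varepsilon_1|>b]$. Therefore
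$$\mathbb E\big[\varepsilon_1^2\,\big|\,|\varepsilon_1|>b\big]\le C_0b^2/2$$
for all large $b$. ∎

In this sense, the residual bootstrap adapts whenever any method can. Moment conditions do not decide the matter. Student laws with more than two degrees of freedom satisfy (i). The sub-Gaussian law with masses proportional to $\exp(-(j!)^2)$ at $\pm j!$, $j\ge1$, does not.

## 4. Exact constants for orthonormal variable selection (Section **R.4.5**)

Because $K$ can be close to 1 and $\alpha$ close to 0, Theorem 3 gives access to exact constants.

**Theorem 6.** *For every $\beta\in(0,1]$, some $\alpha>0$ has the following property. Consider orthonormal variable selection with $D_{\max}=o(n)$. Run Algorithm 2 with $K=1+\beta/2$, tuned as in Theorem 3 with $\xi=0$ and $\kappa=2D_{\max}/n$.*

*Let $P$ be any fixed log-concave noise law with unbounded support. Let $s\le D_{\max}$ with $s/\log n\to\infty$, and define $\tau$ by $\mathbb P(|\varepsilon_1|>\tau)=s/n$. Then*
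$$\sup_{F\in T_s}\mathbb E\,\ell_{\widehat D}\le(1+\beta+o(1))\,s\tau^2,\qquad\inf_{\widetilde F}\sup_{F\in T_s}\mathbb E\|\widetilde F-F\|^2\ge(1-o(1))\,s\tau^2,$$
*where the infimum is over all estimators, which may use $P$ and $s$.*

*Proof.*

**Step 1: the minimal penalty.** Let $\varphi$ be the density of $P$. Its two hazard rates are monotone. So, for some $c>0$, all large $x$ and all $y\ge0$,
$$\varphi(\pm x)\ge c\,\mathbb P(\pm\varepsilon_1>x),\qquad\mathbb P(\pm\varepsilon_1>x+y)\le e^{-cy}\,\mathbb P(\pm\varepsilon_1>x). \tag{15}$$
Since $\tau\to\infty$, we get
$$e_D\le D\tau^2+n\,\mathbb E(\varepsilon_1^2-\tau^2)_+=D\tau^2+O(s\tau).$$
For fixed $\gamma\in(0,1)$, Eq. (15) also gives $n\,\mathbb P(|\varepsilon_1|>(1-\gamma)\tau)/s\to\infty$, which provides the matching lower bound. Hence, for every fixed $A$,
$$e_D=D\tau^2+o(s\tau^2)\qquad\text{uniformly in }D\le As. \tag{16}$$
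In particular, $e_s\sim s\tau^2$ and $M_n=e_1=o(e_s)$.

The ratio $e_D/D$ is nonincreasing in $D$. At $D=D_{\max}$ it tends to infinity, because the support is unbounded. So Eq. (5) gives $W_D=(1+o(1))e_D$ uniformly in $1\le D\le D_{\max}$.

**Step 2: the error on the penalty.** Take $\alpha\le\alpha_K$. By Eq. (7), for large $n$,
$$|\operatorname{pen}(D)-Ke_D|\le\Delta_D:=C\alpha(e_D+\ell_D)+CV^2/\alpha.$$
Let $I$ be a set of size $s$ containing the support of $F$. Let $\widehat I$ be the selected set, and $D_1=|\widehat I\cap I|$.

For $D\le s$ and $t\in T_D$, the inequality $\|Y-\widehat F_D\|\le\|Y-t\|$ implies $\sqrt{\ell_D}\le\|t-F\|+2\sqrt{E_{2s}}$. Taking $t=F$ at level $s$, and $t=Y\mathbf 1_{\widehat I\cap I}$ at level $D_1$, gives $\ell_s+\ell_{D_1}\le C(\ell_{\widehat D}+E_s)$. By Theorem 3, the variable $\Delta:=\Delta_{\widehat D}+\Delta_{D_1}+\Delta_s$ thus satisfies
$$\mathbb E\Delta\le(C_\beta\alpha+o(1))e_s,$$
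uniformly in $F\in T_s$.

**Step 3: wrongly selected coordinates.** Let $k=\widehat D-D_1$ and $\Phi=\sum_{i\in\widehat I\setminus I}\varepsilon_i^2$. Compare the penalized criteria at $\widehat D$ and $D_1$. Since $D\mapsto e_D$ is concave,
$$K(e_{s+k}-e_s)\le K(e_{\widehat D}-e_{D_1})\le\Phi+\Delta.$$

Let $K_1=(1+K)/2$. Apply Eq. (4) with $f=0$, $a=1$ and a fixed $\lambda\in(1,K_1)$. For large $n$, we obtain $\Phi\le E_k\le K_1e_k+\Xi$, with $\mathbb E\,\Xi=o(e_s)$. Moreover, uniformly in $k$,
$$K(e_{s+k}-e_s)-K_1e_k\ge\frac{K-K_1}2\,e_k-o(e_s).$$
To see this, let $A=1+2K/(K-K_1)$. For $k\le As$, use Eq. (16). For $k>As$, use $e_{s+k}\ge e_k\ge(A-o(1))e_s$.

These inequalities give $\mathbb E\,e_k\le(C_\beta\alpha+o(1))e_s$, and then $\mathbb E\Phi\le(C_\beta\alpha+o(1))e_s$.

**Step 4: missed coordinates.** Comparing the criteria at $\widehat D$ and $s$ gives
$$\sum_{i\in I\setminus\widehat I}Y_i^2\le\Phi+Ke_s+\Delta.$$
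The loss equals $\Phi+\sum_{I\cap\widehat I}\varepsilon_i^2+\sum_{I\setminus\widehat I}F_i^2$, and $\mathbb E\sum_I\varepsilon_i^2=s\sigma^2=o(e_s)$. By Minkowski's inequality,
$$\mathbb E\,\ell_{\widehat D}\le(K+C_\beta\alpha+o(1))e_s.$$
Choosing $\alpha$ with $C_\beta\alpha\le\beta/2$ proves the upper bound.

**Step 5: lower bound.** Up to a reflection, assume that $\mathbb P(\varepsilon_1>\tau)\ge s/(2n)$. Fix $\gamma\in(0,1/2)$. Let the $F_i$ be independent, equal to $H=(1-\gamma)\tau$ with probability $\pi=(1-\gamma)s/n$, and to $0$ otherwise. The Bayes risk is
$$n\pi H^2\;\mathbb E\,\frac{(1-\pi)\varphi(\varepsilon_1+H)}{(1-\pi)\varphi(\varepsilon_1+H)+\pi\varphi(\varepsilon_1)}.$$
On $\{|\varepsilon_1|\le\gamma\tau/2\}$, Eq. (15) gives $\varphi(\varepsilon_1+H)\ge c\,e^{c\gamma\tau/2}s/(2n)$. Since $\varphi$ is bounded, the expectation tends to $1$.

The prior gives probability at most $e^{-c_\gamma s}$ to the complement of $T_s$, for some $c_\gamma>0$. After clipping the estimator to $[0,H]^n$, this event contributes at most $nH^2e^{-c_\gamma s}=o(s\tau^2)$ to the average risk. The minimax risk is thus at least $((1-\gamma)^3-o(1))s\tau^2$. Let $\gamma\to0$. ∎

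## 5. Related procedures

### 5.1. Penalties for large collections

Birgé and Massart (2007) introduced minimal penalties for Gaussian noise, and Baraud, Giraud and Huet (2009) treat general collections with Gaussian noise of unknown variance. Baraud (2000) needs only moments, but restricts the number of models per dimension. Sauvé (2009) and Baraud (2010) handle large collections under exponential moment conditions, with penalties that involve the parameters of these conditions. To our knowledge, no earlier procedure attains the minimal penalty of the actual, unknown noise law for arbitrary collections.

For sparse vectors, Comminges et al. (2021) obtain optimal rates over prescribed classes of tails. Exact adaptive constants for Gaussian noise are due to Abramovich et al. (2006) and Wu and Zhou (2013). Theorem 6 approaches the exact constant without knowing the noise law. Its Step 5 is the classical two-point prior argument.

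### 5.2. Resampling penalties

Resampling residuals to estimate overfitting is classical (see Efron, 2004). The covariance inflation criterion of Tibshirani and Knight (1999) reruns the model search on permuted responses, and is close in spirit to Algorithm 1.

Oracle inequalities for resampling penalties are known for bounded losses (Koltchinskii, 2006; Fromont, 2007) and for polynomial collections of regressograms (Arlot, 2009). Wainwright (2025) bounds the risk of a given estimator by refitting on randomly signed residuals. The new ingredient here is the small coefficient of the loss in Eq. (8), which removes the need for a preliminary estimator.

### 5.3. Borrowed ideas

The quantity $p_D$ is an offset process in the sense of Liang, Rakhlin and Sridharan (2015). Describing law-invariant sublinear functionals through tail means is standard for risk measures (Kusuoka, 2001). Rescaling an intermediate tail to reach a more extreme one goes back to Weissman (1978), and thinning is reminiscent of the $m$-out-of-$n$ bootstrap (Bickel, Götze and van Zwet, 1997). Eq. (6) extrapolates only by the fixed factor $\theta$ at each quantile level, which is why Theorem 3 needs no second-order tail condition.

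## 6. Practical aspects and open problems

### 6.1. Computing the penalty (Section **R.3**)

The supremum over $f$ in $W_D$ can be avoided. Let $T_D'$ be nested closed cones containing $T_D-T_D$. For variable selection, change-point detection and rank selection, one can take the cone of level $2D$. Replace $W_D$ by the larger quantity
$$\mathbb E\sup_{t\in T_D'}\big\{2\langle\varepsilon,t\rangle-\|t\|^2\big\},$$
which only involves least-squares fits of pure noise.

Theorem 1(b)–(c) and Section 2 remain true when this replacement is made in the algorithms, the assumptions and the conclusions. Indeed, their proofs use only monotonicity in $D$, the bound $\mathbb E\,p_D(f,\varepsilon)\le W_D$, and the properties in Step 1 of the proof of Proposition 4. We have not analysed Monte Carlo error, nor optimized $\kappa_0$.

### 6.2. Sharper oracle inequalities

The remainder $M_n$ is at most $C\sigma^2\log^2(en)$ for log-concave noise, and at most $W_1$ for orthonormal variable selection. With polynomial tails and models that cannot fit single observations, it may dominate $\mathcal R$. A remainder depending on the leverages would then be preferable.

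Outside Theorem 6, we do not prove first-order optimality. Which non-Gaussian laws allow a leading constant one against $\min_D\ell_D$ remains open.

### 6.3. Other risks and dependent noise (Sections **R.4.1** and **R.4.2**)

Our benchmark is the risk of least squares. For noise such as the uniform one, other estimators can be much better; see Wang and Gao (2026) and Compton and Schramm (2026) for adaptive results in location and linear models.

The two algorithms also rely on the noise being i.i.d. Caron Parte, Dedecker and Michel (2026) study penalties under short- and long-range dependence. An analogue of Proposition 4 for blocks of residuals would be a natural next step.
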